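\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DR}{\mathbb{D}_R}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Neighbourhood for Almost Sure Convergence of
Zeroth-Order Mirror Descent with a Biased Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This letter determines how closely a Lipschitz convex function of $n$ variables can be minimized from noisy evaluations whose bias is at most $B$. The known almost sure guarantee for zeroth-order mirror descent is a neighbourhood of the optimal value with radius of order $\sqrt{nB}$. We keep the mirror step, change the approximated subgradient, and prove that the error after $t$ evaluations is almost surely at most $\frac{2n}{n+1}B+O((\log t/t)^{2/5})$. No algorithm can guarantee a smaller radius, and the exponent $2/5$ is minimax optimal in every dimension. If the evaluation errors themselves are bounded by $B$, the optimal excess over this radius is $\Theta(t^{-2})$. We also give a concentration bound that holds at all times simultaneously, and a last-iterate guarantee for the original Gaussian scheme.
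\end{abstract}

\section{Introduction}
Zeroth-order methods minimize a function from its values alone \cite{NY,NS}. When these values come from a simulation or a statistical estimate, they often contain a systematic error that repeated sampling does not remove. A method can then only reach a neighbourhood of the optimal value, and the basic question is how small this neighbourhood can be.

Paul, Mahindrakar and Kalaimani \cite{PMK} studied this question for the zeroth-order mirror descent (ZOMD) algorithm with Nesterov's Gaussian approximation (NGA) of the subgradient. Consider the Euclidean norm, an $L$-Lipschitz convex objective, a constraint set of diameter $D$ and a bias of at most $B$. Their main theorem states that, almost surely, the weighted averages of the iterates, and also a subsequence of the iterates, have limiting error at most
\begin{equation}\label{old}
\mu L\sqrt n+\frac{2\sqrt n\,BD}{\mu},
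\end{equation}
where $\mu$ is the smoothing parameter. The best $\mu$ gives $2\sqrt{2nLBD}$.

Smaller radii are known for other methods. With polynomially many evaluations, simulated annealing attains $O(nB)$ \cite{BLNR}. Risteski and Li \cite{RL} attain order $n^{1/4}\sqrt{LBD}$ and prove that, up to logarithms, the better of these two bounds is optimal for polynomial budgets. Admissible noise levels for other function classes are studied in \cite{PPTG,LDT}. An almost sure limit, however, places no restriction on the budget. In this regime the best radius known to us is the folklore value $2B$. It is obtained by ignoring convexity and globally minimizing the mean response of the oracle, for instance on finer and finer grids or by noisy random search (see \cite{ZS} for the almost sure analysis of the latter). With uniform grids, the standard bound on the excess over $2B$ is $t^{-1/(n+2)}$ up to logarithms.

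We show that $2B$ is not the limit, and we find both the limit and the speed at which it can be approached. To our knowledge neither was known. The contributions are as follows.
\begin{enumerate}
\item We construct an approximated subgradient with which mirror descent has error at most $\frac{2n}{n+1}B+O((\log t/t)^{2/5})$ almost surely (Theorem~\ref{main}). The noise needs only a second moment, the bias may depend on the past, and all queries are feasible.
\item We prove a finite time version with logarithmic dependence on the failure probability. For errors bounded by $B$, the excess improves to $O(t^{-2})$ (Theorem~\ref{conc}).
\item We show that no algorithm improves the constant $\frac{2n}{n+1}$ or the exponents $2/5$ and $2$, in any dimension (Theorem~\ref{lower}).
\item For the unchanged algorithm of \cite{PMK}, we extend the guarantee from a subsequence to the whole sequence of iterates, without the factor $\sqrt n$ in the bias term of \eqref{old} (Theorem~\ref{gauss}). Its radius remains of order $\sqrt B$, so the approximated subgradient has to be changed.
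\end{enumerate}
The rates are for fixed $n$, and their constants grow rapidly with $n$. By \cite{RL}, a polynomial dependence on $n$ is impossible for a radius of order $B$.

Several ingredients are classical. Bounding the error over all objectives consistent with the data is the principle of optimal recovery \cite{TWW}. Refining only critical cells, and counting them scale by scale, comes from Lipschitz global optimization \cite{Piy,Munos}. Extracting a dual certificate from a first-order method follows \cite{NOR}. The ratio $n/(n+1)$ arises as in the Minkowski--Radon theorem on the asymmetry of convex bodies \cite{DGK}. The main new step is a rigidity statement: at each scale the critical cells lie along a bounded number of short line segments. This is why the exponents do not depend on $n$.

\section{Notation and Mathematical Preliminaries}
We fix a norm $\norm{\cdot}$ on $\R^n$, with dual norm $\norm{\cdot}_*$, and write $\norm{\cdot}_2$ for the Euclidean norm. The indicator of $i\ne j$ is $1_{i\neq j}$, and ``a.s.'' means almost surely. Throughout,
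\[
\rho=\frac{2n}{n+1}.
\]
Two standard facts will be used.

\begin{lemma}\label{helly}
Let $\X\subset\R^n$ be compact and convex. Suppose that the maximum of a finite family of affine functions is at least $v$ everywhere on $\X$. Then
(i) some $n+1$ members, repetitions allowed, have the same property, and
(ii) some convex combination of the members is at least $v$ on $\X$.
\end{lemma}
Part (i) is Helly's theorem \cite{DGK} for the convex sets $\{x\in\X:\ell(x)<v\}$, and part (ii) is the minimax theorem.

\begin{lemma}[Median of means, cf.\ \cite{NY}]\label{mom}
Let $e_1,e_2,\dots$ be random variables whose conditional means given the past lie in $[-B,B]$, and whose conditional second moments are at most $V^2$. Form $K$ consecutive blocks of length $\lceil4V^2/\epsilon^2\rceil$, with $K$ odd. The median of the block means exceeds $B+\epsilon$ in absolute value with probability at most $\exp(-K/8)$.
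\end{lemma}
\begin{proof}
Subtract the conditional means and apply Chebyshev's inequality to the resulting martingale. Given the earlier blocks, a block mean lies outside $[-B-\epsilon,B+\epsilon]$ with probability at most $1/4$. The number of such blocks is therefore dominated by a binomial variable with parameters $K$ and $1/4$, and Hoeffding's inequality applies.
\end{proof}

\section{Problem Statement}
We consider
\begin{equation}\tag{CP}
f^*=\min_{x\in\X}f(x),
\end{equation}
where $\X\subset\R^n$ is compact and convex with diameter $D$. The function $f:\R^n\to\R$ is convex, and its subgradients at points of $\X$ have dual norm at most $L$. This covers both classes treated in \cite{PMK}, namely Lipschitz functions and functions with a Lipschitz gradient. We write $x^*$ for a minimizer.

\begin{assumption}\label{oracle}
A call to the oracle at $x$ returns $f(x)+e$. If $\mathcal H$ denotes the history up to and including the choice of $x$, then a.s.
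\[
|\E[e\mid\mathcal H]|\le B,\qquad \E[e^2\mid\mathcal H]\le V^2 .
\]
\end{assumption}
The positive numbers $L$, $B$ and $V$ are known. In Sections~\ref{sA}--\ref{sD}, the positive constants $C$, $c$ and those implied by $O(\cdot)$ depend only on $n$, the norm, $\X$, $L$, $B$ and $V$. They may change from line to line.

\begin{remark}
In \cite{PMK} the conditional mean of $e$ is a fixed function $b(x)$ with $|b|\le B$. We call such a bias \emph{stationary}. Theorems~\ref{main} and~\ref{conc} do not need stationarity, while the lower bounds hold even under it.
\end{remark}

\section{Zeroth-Order Mirror Descent Algorithm}
Let $R$ be $\sigma_R$-strongly convex and continuously differentiable near $\X$, with Bregman divergence $\DR(x,y)=R(x)-R(y)-\ip{\nabla R(y)}{x-y}$. Given an approximated subgradient $\tilde g(s)$ and a step-size $\alpha(s)$, the mirror step is
\begin{equation}\label{step}
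x_{s+1}=\argmin_{x\in\X}\Big\{\ip{\tilde g(s)}{x-x_s}+\frac{1}{\alpha(s)}\DR(x,x_s)\Big\}.
\end{equation}
For all $x\in\X$ it satisfies the standard inequality \cite{BT,PMK}
\begin{equation}\label{three}
\DR(x,x_{s+1})\le\DR(x,x_s)+\alpha(s)\ip{\tilde g(s)}{x-x_s}+\frac{\alpha(s)^2}{2\sigma_R}\norm{\tilde g(s)}_*^2 .
\end{equation}

We take $\tilde g(s)$ to be a subgradient of a convex upper bound on $f-f^*$ that is computed from the observations. We call the resulting method \emph{certified ZOMD}. It has a confidence parameter $\gamma\in(0,1/2]$ and runs in epochs $k=1,2,\dots$. Epoch $k$ starts afresh, with
\[
\epsilon=2^{-k}B,\qquad \beta=B+\epsilon\in[B,2B].
\]

\emph{Cells.} Fix a cube containing $\X$. Each of its closed dyadic subcubes that meets $\X$ defines a \emph{cell} $Q$, the intersection of that subcube with $\X$. The \emph{size} $r_Q$ is $L$ times the diameter of the subcube. We fix a point $y_Q\in Q$. An epoch begins by creating the root cell $\X$. To \emph{split} a cell is to create its at most $2^n$ children. A created cell that has not been split is a \emph{leaf}. The leaves always cover $\X$.

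When the $i$th cell $Q$ of the epoch is created, we query $y_Q$ repeatedly and compute the median of means $\hat f_Q$ as in Lemma~\ref{mom}. The number $K$ of blocks is the least odd integer with $K\ge8\log(2^{k+1}i^2/\gamma)$. We store
\begin{equation}\label{mQ}
m_Q=\max\{m_{\mathrm{parent}(Q)},\ \hat f_Q-\beta-r_Q\},
\end{equation}
omitting the first entry for the root. No other oracle calls are made.

\emph{Approximated subgradient.} A pair $(Q,\ell)$, consisting of a leaf $Q$ and an affine function $\ell$, is \emph{admissible} if
\begin{equation}\label{adm}
\norm{\nabla\ell}_*\le L,\qquad \ell(y_Q)\le r_Q,\qquad
\ell(y_P)\le2\beta+r_P+m_P-m_Q\quad\text{for every created cell }P.
\end{equation}
Define the convex function
\begin{equation}\label{Psi}
\Psi(x)=\max\{\ell(x)+r_Q:\ (Q,\ell)\text{ admissible}\}.
\end{equation}
For each leaf this is a feasible convex program in $n+1$ variables, and its maximum is attained. At $x_s$ we take a maximizing pair $(Q^s,\ell^s)$ and set $\tilde g(s)=\nabla\ell^s$.

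\emph{Rounds.} Let $\alpha=\sigma_R\epsilon/(2L^2)$, and let $M$ be a positive integer with $M\ge4\max_{\X\times\X}\DR/(\alpha\epsilon)$. The epoch repeats the following round.
\begin{enumerate}
\item From any $x_1\in\X$, perform $M$ steps \eqref{step} with step-size $\alpha$. Put $\bar x=\frac1M\sum_{s=1}^Mx_s$ and $v=\frac1M\sum_{s=1}^M\Psi(x_s)$. Note that $\Psi(\bar x)\le v$.
\item If $v\le\rho\beta+\epsilon$, end the epoch and return $\bar x$.
\item Otherwise, among the pairs $(Q^s,\ell^s)$ select $(Q_0,\ell_0),\dots,(Q_n,\ell_n)$ such that
\begin{equation}\label{cert}
\max_{0\le j\le n}\{\ell_j(x)+r_{Q_j}\}\ge v-\epsilon/2\qquad\text{for all }x\in\X,
\end{equation}
and split a largest cell among $Q_0,\dots,Q_n$.
\end{enumerate}
The selection in step 3 is possible. Indeed, summing \eqref{three} gives, for all $x\in\X$,
\[
\frac1M\sum_{s=1}^M\big(\ell^s(x)+r_{Q^s}\big)=v-\frac1M\sum_{s=1}^M\ip{\tilde g(s)}{x_s-x}\ge v-\frac{\DR(x,x_1)}{\alpha M}-\frac{\alpha L^2}{2\sigma_R}\ge v-\frac\epsilon2,
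\]
and Lemma~\ref{helly}(i) applies. All ties are broken by fixed measurable rules.

The output $z_t$ is the point returned by the last epoch completed within $t$ oracle calls. Before the first epoch ends, $z_t$ is any point of $\X$.

\section{Main Result}
We first establish the properties of \eqref{Psi}, then the almost sure and finite time guarantees, and then their optimality. The last subsection returns to the NGA.

\subsection{Properties of Approximated Subgradient}\label{sA}
Call an epoch \emph{accurate} if $|\hat f_Q-f(y_Q)|\le\beta$ for all its cells. By Lemma~\ref{mom},
\begin{equation}\label{fail}
\Prob(\text{epoch $k$ is not accurate})\le\sum_{i\ge1}\frac{\gamma}{2^{k+1}i^2}\le2^{-k}\gamma .
\end{equation}
Among Lemmas~\ref{model}--\ref{count}, only Lemma~\ref{model}(i) uses accuracy. The other statements hold for arbitrary oracle responses.

\begin{lemma}\label{model}
(i) In every round of an accurate epoch, $f-f^*\le\Psi$ on $\X$.

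(ii) Consider a round with function $\Psi$, and a pair $(Q',\ell')$ that is admissible in a later round of the same epoch. Let $P$ be the leaf of the earlier round that is $Q'$ or an ancestor of $Q'$. Then $\ell'\le\Psi+r_{Q'}-r_P$.
\end{lemma}
\begin{proof}
(i) Induction in \eqref{mQ} shows that $m_P\le\min_Pf$ for each created cell $P$. Moreover,
$f(y_P)\le\hat f_P+\beta\le m_P+2\beta+r_P$.
Let $Q$ be a leaf containing $x^*$, so that $m_Q\le f^*$ and $f(y_Q)-f^*\le r_Q$. Given $x\in\X$, let $\ell$ be an affine minorant of $f-f^*$ that is exact at $x$. The preceding inequalities show that $(Q,\ell)$ is admissible. Hence $\Psi(x)\ge f(x)-f^*$.

(ii) Since $y_{Q'}\in P$, we have $\ell'(y_P)\le r_{Q'}+r_P$. Also $m_{Q'}\ge m_P$. Thus $(P,\ell'-r_{Q'})$ was admissible in the earlier round.
\end{proof}

A round that reaches step 3 is a \emph{splitting round}, and its \emph{size} is $r=\max_jr_{Q_j}$. For such a round we abbreviate $y_j=y_{Q_j}$ and $m_j=m_{Q_j}$. The next lemma explains the constant $\rho$.

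\begin{lemma}\label{game}
In a splitting round of size $r$ we have $r>\epsilon/4$ and $\Psi(\bar x)\le\rho\beta+4r$. Moreover, there is a probability vector $p=(p_0,\dots,p_n)$ such that
\begin{align}
\textstyle\sum_jp_j\ell_j&\ge\rho\beta-r\quad\text{on }\X,\label{low}\\
\ell_j(y_i)&\le2\beta\,1_{i\ne j}+m_i-m_j+r\quad\text{for all }i,j.\label{up}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{up} follows from \eqref{adm}. By \eqref{cert} and Lemma~\ref{helly}(ii), some $p$ satisfies $\sum_jp_j\ell_j\ge v-\epsilon/2-r$ on $\X$. This gives \eqref{low}, because $v>\rho\beta+\epsilon$. Now average \eqref{up} with the weights $p_ip_j$. The terms $m_i-m_j$ cancel, and $\norm p_2^2\ge1/(n+1)$, so
\[
v-\epsilon/2-r\le\sum_{i,j}p_ip_j\ell_j(y_i)\le2\beta(1-\norm p_2^2)+r\le\rho\beta+r .
\]
Comparison with $v>\rho\beta+\epsilon$ yields $\epsilon<4r$, and then $v\le\rho\beta+4r$.
\end{proof}
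Only finitely many cells have size above $\epsilon/4$. Hence every epoch ends.

\subsection{Almost Sure Convergence of the ZOMD Algorithm}
\begin{theorem}\label{main}
Under Assumption~\ref{oracle}, the outputs of certified ZOMD a.s.\ satisfy, for all sufficiently large $t$,
\begin{equation}\label{rate}
f(z_t)-f^*\le\frac{2n}{n+1}B+C\Big(\frac{\log(t/\gamma)}{t}\Big)^{2/5}.
\end{equation}
\end{theorem}
Lemma~\ref{game} alone allows order $\epsilon^{-n}$ cells in an epoch. The following three lemmas reduce this to $\epsilon^{-1/2}$. The first shows that \eqref{low} and \eqref{up} nearly determine the functions $\ell_j$.

\begin{lemma}\label{rigid}
There is a constant $r_*\in(0,1]$ such that the following holds in every splitting round of size $r\le r_*$. All $p_j$ are at least $1/(2n+2)$. The points $y_0,\dots,y_n$ are affinely independent, and their barycentric coordinate functions $\theta_0,\dots,\theta_n$ satisfy $\norm{\nabla\theta_j}_*\le C$. The affine function $a=\sum_im_i\theta_i$ satisfies $\norm{\nabla a}_*\le C\sqrt r$, and
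\begin{equation}\label{form}
\ell_j=2\beta(1-\theta_j)+a-m_j+O(r)\quad\text{uniformly on }\X .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_{ij}\ge0$ be the slack in \eqref{up}, and let $\xi_i\ge0$ be the slack in \eqref{low} at $y_i$. Adding the slacks with weights $p_ip_j$ and $p_i$ gives the identity
\[
\sum_{i,j}p_ip_j\xi_{ij}+\sum_ip_i\xi_i+2\beta\sum_i\Big(p_i-\frac1{n+1}\Big)^2=2r .
\]
Thus $p_i=1/(n+1)+O(\sqrt r)$. For small $r_*$ it follows that $p_i\ge1/(2n+2)$, and so all the slacks are $O(r)$. With $\bar m=\sum_jp_jm_j$ we obtain
\[
\rho\beta+O(r)=\sum_jp_j\ell_j(y_i)=2\beta(1-p_i)+m_i-\bar m+O(r).
\]
Therefore $m_i-\bar m=O(\sqrt r)$.

The matrix with entries $1-\ell_j(y_i)/(2\beta)$ is consequently $I+O(\sqrt r)$. It has a bounded inverse if $r_*$ is small. Hence there are linear combinations $\theta_0,\dots,\theta_n$ of the affine functions $1-\ell_j/(2\beta)$, with bounded coefficients, such that $\theta_j(y_i)=1-1_{i\ne j}$. This proves affine independence and identifies the $\theta_j$ as the barycentric coordinates. Their gradients are bounded by \eqref{adm}, so they are also bounded on $\X$.

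The bound on $\nabla a$ follows from $a-\bar m=\sum_i(m_i-\bar m)\theta_i$. Finally,
$\ell_j-[2\beta(1-\theta_j)+a-m_j]=\sum_i(r-\xi_{ij})\theta_i$,
because both sides are affine and agree at every $y_i$. This proves \eqref{form}.
\end{proof}

The second lemma compares two rounds. The earlier one turns out to be consistent even with points that had not yet been queried.

\begin{lemma}\label{mutual}
Consider two splitting rounds of one epoch, in either order, with the same size $r\le r_*$. Mark the data of one of them by primes. Then for all $i,j$,
\[
(a'-a)(y_i')\ge-2\beta\,\theta_j(y_i')-Cr .
\]
\end{lemma}
\begin{proof}
By \eqref{form} and $a'(y_i')=m_i'$, it suffices to prove
\begin{equation}\label{cross}
\ell_j(y_i')\le2\beta+m_i'-m_j+Cr .
\end{equation}
If the primed round is the earlier one, this follows from \eqref{adm}.

Suppose that it is the later one. Let $P_i$ be the leaf of the unprimed round that is $Q_i'$ or an ancestor of it. Apply \eqref{low} for the primed round at the unprimed average $\bar x$, and then use Lemmas~\ref{model}(ii) and~\ref{game}:
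\[
\rho\beta-r\le\sum_ip_i'\ell_i'(\bar x)\le\Psi(\bar x)+r-\sum_ip_i'r_{P_i}\le\rho\beta+5r-\sum_ip_i'r_{P_i}.
\]
Since $p_i'\ge1/(2n+2)$, we get $r_{P_i}\le12(n+1)r$ for each $i$. By \eqref{adm},
\[
\ell_j(y_i')\le\ell_j(y_{P_i})+r_{P_i}\le2\beta+2r_{P_i}+m_{P_i}-m_j .
\]
As $m_{P_i}\le m_i'$, this proves \eqref{cross}.
\end{proof}

\begin{lemma}\label{count}
An epoch has at most $Cr^{-1/2}$ splitting rounds of size $r$, and it creates at most $C\epsilon^{-1/2}$ cells.
\end{lemma}
\begin{proof}
The number of cells of size above $r_*$ is bounded by a constant, so let $r\le r_*$. Partition $\X^{n+1}$ into finitely many pieces, within each of which corresponding points are at distance at most $c_0$. The small constant $c_0$ is chosen below. The constants in \eqref{disp}--\eqref{hbound} do not depend on it.

Fix a round of size $r$. Consider any other round of size $r$, marked by primes, whose tuple $(y_0',\dots,y_n')$ lies in the same piece as $(y_0,\dots,y_n)$. Define
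\[
A_{ji}=\theta_j(y_i'),\qquad H=A-I,\qquad h=\max_{i,j}|H_{ji}|=O(c_0).
\]
The columns of $H$ sum to zero, $(A^{-1})_{ji}=\theta_j'(y_i)$, and
\begin{equation}\label{disp}
y_i'-y_i=\sum_{j\ne i}H_{ji}(y_j-y_i)=O(h).
\end{equation}
For small $c_0$ we have $h\le1/(2n+2)$, so $A^{-1}=I-H+H^2+O(h^3)$.

Put $d_i=(a'-a)(y_i)/(2\beta)$. The gradient of $a'-a$ is $O(\sqrt r)$ by Lemma~\ref{rigid}. Hence
\[
d_i=d_0+O(\sqrt r),\qquad (a'-a)(y_i')=2\beta d_i+O(h\sqrt r).
\]
Apply Lemma~\ref{mutual} as stated, and again with the two rounds exchanged. For $j\ne i$ this gives
\[
-H_{ji}-C(r+h\sqrt r)\le d_i\le-H_{ji}+(H^2)_{ji}+C(r+h^3).
\]
Since $2h\sqrt r\le r+h^2$, we conclude that for $j\ne i$,
\begin{align}
H_{ji}&=-d_i+O(r+h^2),\label{first}\\
(H^2)_{ji}&\ge-C(r+h\sqrt r+h^3).\label{second}
\end{align}

Let $J$ be the matrix of order $n+1$ with diagonal entries $n$ and all other entries $-1$. It satisfies $J^2=(n+1)J$. By \eqref{first} and the zero column sums,
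\begin{equation}\label{dJ}
d_0J=H+O(\sqrt r+h^2).
\end{equation}
Squaring gives $(n+1)d_0^2J=H^2+O(r+h\sqrt r+h^3)$. An off-diagonal entry of the left side equals $-(n+1)d_0^2$, so \eqref{second} yields $d_0^2\le C(r+h\sqrt r+h^3)$. Using \eqref{dJ} once more,
\begin{equation}\label{hbound}
h^2\le C(r+h\sqrt r+h^3).
\end{equation}
Choose $c_0$ so that $Ch\le1/2$ in \eqref{hbound}. Then $h=O(\sqrt r)$. Now \eqref{first} and \eqref{disp} give
\[
y_i'=y_i+d_i\sum_{j\ne i}(y_i-y_j)+O(r),\qquad d_i=O(\sqrt r).
\]
Thus $y_i'$ lies within $Cr$ of a segment of length at most $C\sqrt r$ that depends only on $i$ and the fixed round.

The $Cr$-neighbourhoods of these $n+1$ segments meet at most $Cr^{-1/2}$ cells of size $r$. Every round of size $r$ splits a different cell of size $r$, and that cell contains one of the round's $n+1$ points. Summing over the pieces proves the first claim.

Finally, the sizes form a geometric sequence, splitting rounds have $r>\epsilon/4$, and each of them creates at most $2^n$ cells. This proves the second claim.
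\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If epoch $k$ is accurate, Lemma~\ref{model}(i) and the stopping rule show that its output satisfies
\begin{equation}\label{out}
f(\bar x)-f^*\le\Psi(\bar x)\le\rho\beta+\epsilon\le\rho B+3\cdot2^{-k}B .
\end{equation}
By \eqref{fail} and the Borel--Cantelli lemma, a.s.\ all but finitely many epochs are accurate.

By Lemma~\ref{count}, epoch $k$ creates at most $C2^{k/2}$ cells. Each costs at most $C4^k(k+\log(1/\gamma))$ calls. Let $k=k(t)$ be the number of epochs completed within $t\ge2$ calls. The first $k+1$ epochs use more than $t$ calls, so
\[
t\le C2^{5k/2}\big(k+\log(1/\gamma)\big).
\]
Treating the cases $k\le\log_2t$ and $k>\log_2t$ separately, we obtain
\begin{equation}\label{kt}
2^{-k(t)}\le C\big(\log(t/\gamma)/t\big)^{2/5}.
\end{equation}
In particular $k(t)\to\infty$, and \eqref{out} proves the theorem.
\end{proof}

\begin{corollary}
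Almost surely, $\limsup_{t\to\infty}f(z_t)-f^*\le\frac{2n}{n+1}B<2B$.
\end{corollary}
Unlike \eqref{old}, this radius is linear in $B$, bounded in $n$, and independent of $L$, $D$ and the norm. For $n=1$ it is half of the folklore value $2B$.

\subsection{Concentration Bound - Finite Time Analysis}
\begin{theorem}\label{conc}
Under Assumption~\ref{oracle}, with probability at least $1-\gamma$, inequality \eqref{rate} holds for all $t\ge2$ simultaneously. If $|e|\le B$ always, and each $\hat f_Q$ is taken to be a single oracle response, then
\[
f(z_t)-f^*\le\rho B+Ct^{-2}\qquad\text{for all }t\ge1 .
\]
\end{theorem}
\begin{proof}
By \eqref{fail}, all epochs are accurate with probability at least $1-\gamma$. On this event $f(z_t)-f^*\le\rho B+C2^{-k(t)}$. This follows from \eqref{out} when $k(t)\ge1$, and from $f-f^*\le LD$ when $k(t)=0$. Now use \eqref{kt}. In the second case every epoch is accurate and each cell costs one call, so $t\le C2^{k(t)/2}$.
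\end{proof}

\begin{corollary}
Let $0<\eta\le1/2$. With probability at least $1-\gamma$, we have $f(z_t)-f^*\le\rho B+\eta$ for every $t\ge C\eta^{-5/2}\log(1/(\eta\gamma))$.
\end{corollary}

\subsection{Optimality of the Neighbourhood and of the Rate}\label{sD}
In this subsection an algorithm is any adaptive, possibly randomized, rule that queries points of $\R^n$ and outputs $z_t\in\X$ after $t$ calls.

\begin{theorem}\label{lower}
Let $\X$ have nonempty interior. There is a number $\kappa$, depending only on $\X$ and the norm, such that the following holds whenever $L\ge\kappa B$ and $V>B$. For every algorithm, each statement below holds for some $L$-Lipschitz convex $f$ and some oracle that satisfies Assumption~\ref{oracle} with a stationary bias.
\begin{enumerate}
\item[(a)] $\Prob\big(\limsup_{t\to\infty}f(z_t)-f^*\ge\rho B\big)\ge1/(n+1)$.
\item[(b)] For any given $t\ge1$, $\Prob\big(f(z_t)-f^*\ge\rho B+ct^{-2/5}\big)\ge1/(2n+2)$.
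\item[(c)] For any given $t\ge1$, $\Prob\big(f(z_t)-f^*\ge\rho B+ct^{-2}\big)\ge1/(2n+2)$, and the oracle is deterministic with $|e|\le B$.
\end{enumerate}
\end{theorem}
Statements (b) and (c) are minimax bounds, so their instances may depend on $t$. A condition of the form $L\ge\kappa B$ is necessary, since the error never exceeds $LD$.

\begin{proof}
After a translation, choose affinely independent points $w_0,\dots,w_n$ with $\sum_jw_j=0$ and $2w_j\in\X$. Let $\chi_j$ be the linear form with $\chi_j(w_i)=1$ for $i\ne j$. Then $\chi_j(w_j)=-n$ and $\sum_j\chi_j=0$. In particular,
\[
q(x):=\max_j\chi_j(x)\ge0 .
\]
Put $\kappa=4\max_j\norm{\nabla\chi_j}_*/(n+1)$. Rescale function values so that $2B=n+1$. Then $\rho B=n$ and $L\ge2\max_j\norm{\nabla\chi_j}_*$.

\emph{Step 1: the objectives.} Let $G(u)=u^2/2$ for $0\le u\le2$ and $G(u)=2u-2$ for $u\ge2$, and put $U=G(q)$. Take $\eta\ge0$ and $\Delta=(n+2)\eta$ with $\sqrt\eta/2+2\Delta\le1/2$. For $s\in[1,1+\sqrt\eta/2]$ set
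\[
\lambda=(1+\eta)/s,\qquad m=G(s)-2B-\Delta,
\]
and define $f_{j,s}=\max\{\Lambda_j,W,m\}$, where
\[
\Lambda_j=G(s)-\eta+\lambda(\chi_j-s),\qquad W=G(q+\tfrac12)-G(s+\tfrac12)+m .
\]
This function is convex and $L$-Lipschitz. At $sw_j\in\X$ all three terms equal $m$, so its minimum over $\X$ is $m$. Since $\Lambda_j-m=\lambda(\chi_j+ns)$,
\begin{equation}\label{err}
\chi_j(x)\ge0\quad\Longrightarrow\quad f_{j,s}(x)-m\ge(1+\eta)\rho B .
\end{equation}

\emph{Step 2: comparison with $U$.} Let $S_s=\{x:|q(x)-s|<2\Delta\}$. We claim that on $\R^n$,
\begin{equation}\label{sand}
U-2B-2\Delta\,1_{S_s}\le f_{j,s}\le U .
\end{equation}
Put $\phi(u)=G(u+\frac12)-G(u)$. This function is nondecreasing, takes values in $[0,1]$, and has slope $1/2$ on $[0,3/2]$. Moreover,
\begin{equation}\label{W}
W-(U-2B)=\phi(q)-\phi(s)-\Delta .
\end{equation}

For the upper bound, \eqref{W} gives $W\le U$, and $m\le0\le U$. Both $s-1/s$ and $\eta/s$ lie in $[0,\sqrt\eta]$, so $|s-\lambda|\le\sqrt\eta$. The function $G(u)-\lambda u$ is minimized at $u=\lambda$. Hence
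\[
G(q)-G(s)-\lambda(q-s)\ge-(s-\lambda)^2/2\ge-\eta ,
\]
and $\Lambda_j\le U$ follows from $\chi_j\le q$.

For the lower bound, note that $s\pm2\Delta\in[1/2,3/2]$. If $q\ge s+2\Delta$, then \eqref{W} is nonnegative. On $S_s$ it is at least $-2\Delta$. If $q\le s-2\Delta$, then $G(q)\le G(s)-\Delta$, so $U-2B\le m$. This proves \eqref{sand}.

\emph{Step 3: the oracles.} Let the oracle for $f_{j,s}$ have mean response $\min\{U-B,\ f_{j,s}+B\}$. By \eqref{sand}, its bias is at most $B$ in absolute value. This mean equals $U-B$ outside $S_s$ and differs from $U-B$ by at most $2\Delta$ on $S_s$. For (a) and (b), add independent Gaussian noise of variance $\nu^2=V^2-B^2$. For (c), add no noise. Let $\Prob_0$ be the law of the run when the mean response is $U-B$.

For (a), take $\eta=0$ and $s=1$. Then $S_s$ is empty, so all $n+1$ objectives produce the law $\Prob_0$. On every run, some $j$ has $\chi_j(z_t)\ge0$ infinitely often. For some fixed $j$ this event therefore has probability at least $1/(n+1)$, and \eqref{err} proves (a).

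For (b) and (c), take $\eta>0$. The values $s=1+4\Delta i$, with integers $0\le i\le\sqrt\eta/(8\Delta)$, give at least $1/(8(n+2)\sqrt\eta)$ disjoint sets $S_s$. Under $\Prob_0$, one of them receives on average at most $8(n+2)t\sqrt\eta$ of the first $t$ queries. Fix this $s$, and fix $j$ with $\Prob_0(\chi_j(z_t)\ge0)\ge1/(n+1)$.

With Gaussian noise, the chain rule bounds the Kullback--Leibler divergence of $\Prob_0$ with respect to the law under $f_{j,s}$, over $t$ calls, by
\[
8(n+2)t\sqrt\eta\cdot\frac{(2\Delta)^2}{2\nu^2}=\frac{16(n+2)^3\,t\,\eta^{5/2}}{\nu^2}.
\]
For $\eta=ct^{-2/5}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/(2n+2)$. Without noise, the two runs coincide until $S_s$ is queried. The distance is then at most $8(n+2)t\sqrt\eta$, which is at most $1/(2n+2)$ for $\eta=ct^{-2}$ with $c$ small. In both cases $\chi_j(z_t)\ge0$ has probability at least $1/(2n+2)$ under $f_{j,s}$, and \eqref{err} completes the proof.
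\end{proof}

\subsection{The Last Iterate with the Gaussian Approximation}
We now consider the algorithm of \cite{PMK} under the hypotheses made there. The function $f$ is Lipschitz or has a Lipschitz gradient, and the bias is a stationary Borel function $b$. The step-sizes satisfy $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$. Step \eqref{step} uses
\[
\tilde g(t)=\mu^{-1}\big(\hat f(x_t+\mu u_t)-\hat f(x_t)\big)u_t ,
\]
where $\hat f$ denotes an oracle response and $u_t\sim\mathcal N(0,I_n)$ is independent of the past. For a function $\varphi$, write $\varphi_\mu(x)=\E\,\varphi(x+\mu u_1)$. As in \cite{PMK}, let $\delta$ be such that
\[
f(y)\ge f(x)+\ip{\nabla f_\mu(x)}{y-x}-\delta\qquad\text{for all }x,y\in\X .
\]
In the setting of \eqref{old} one can take $\delta=\mu L\sqrt n$ \cite{NS}. Let $D_2$ be the Euclidean diameter of $\X$.

\begin{theorem}\label{gauss}
Almost surely, every accumulation point of $\{x_t\}$ is a stationary point of $F=f_\mu+b_\mu$ on $\X$, and
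\[
\limsup_{t\to\infty}f(x_t)-f^*\le\delta+\sqrt{2/\pi}\,\frac{BD_2}{\mu}.
\]
\end{theorem}
For the best $\mu$, this radius has the order obtained in \cite{RL}. The point of the theorem is that it holds a.s.\ for the iterates themselves. The proof uses the envelope method of \cite{DD,ZH}.

\begin{proof}
Let $\mathcal F_t$ be the history before $u_t$ is drawn. We have $\nabla\varphi_\mu(x)=\mu^{-1}\E[\varphi(x+\mu u_1)u_1]$ for $\varphi=f$ and $\varphi=b$. Hence $\E[\tilde g(t)\mid\mathcal F_t]=\nabla F(x_t)$. Pairing the same formula with a Euclidean unit vector gives $\norm{\nabla b_\mu}_2\le\sqrt{2/\pi}\,B/\mu$. The conditional second moments of $\tilde g(t)$ are bounded, because $f$ grows at most quadratically and $\X$ is compact.

Since $F$ is smooth, we can fix $\lambda>0$ such that $F+\lambda R$ is strongly convex on $\X$. Define
\[
\Phi(x)=\min_{y\in\X}\{F(y)+\lambda\DR(y,x)\},\qquad \Gamma=F-\Phi\ge0,
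\]
and let $\hat x$ be the minimizer. Both functions are continuous. Convexity of $F+\lambda R$ gives $\ip{\nabla F(x)}{\hat x-x}\le-\Gamma(x)$. Applying \eqref{three} at $\hat x_t$, we obtain, for some $K_1<\infty$,
\[
\E[\Phi(x_{t+1})\mid\mathcal F_t]\le\Phi(x_t)-\lambda\alpha(t)\Gamma(x_t)+K_1\alpha(t)^2 .
\]
Taking expectations and summing shows that $\sum_t\alpha(t)\Gamma(x_t)<\infty$ a.s.

Put $\zeta(t)=\tilde g(t)-\nabla F(x_t)$. The series $\sum_t\alpha(t)\zeta(t)$ and $\sum_t\alpha(t)\ip{\zeta(t)}{x_t}$ converge a.s., since their partial sums are martingales bounded in $L^2$. The series $\sum_t\alpha(t)^2\norm{\tilde g(t)}_*^2$ has finite mean. Summing \eqref{three} at the point $x_s$ therefore gives, a.s.\ and uniformly in $t\ge s$,
\[
\frac{\sigma_R}2\norm{x_t-x_s}^2\le D\max_\X\norm{\nabla F}_*\sum_{i=s}^{t-1}\alpha(i)+o(1)\qquad(s\to\infty).
\]
Suppose that $\Gamma(x_s)\ge2\eta>0$ for infinitely many $s$. By uniform continuity, each large such $s$ begins a stretch of iterations on which $\Gamma\ge\eta$ and whose step-sizes sum to at least a fixed positive number. This contradicts $\sum_t\alpha(t)\Gamma(x_t)<\infty$. Thus $\Gamma(x_t)\to0$.

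Every accumulation point $x$ therefore minimizes $F+\lambda\DR(\cdot,x)$ over $\X$. So $\ip{\nabla F(x)}{y-x}\ge0$ for all $y\in\X$, and
\[
f(x)-f^*\le\delta+\ip{\nabla f_\mu(x)}{x-x^*}\le\delta+\ip{\nabla b_\mu(x)}{x^*-x}\le\delta+\sqrt{2/\pi}\,BD_2/\mu .\qedhere
\]
\end{proof}

\begin{remark}
No choice of $\mu$ makes the radius of this scheme linear in $B$. Let $\X=[-1,1]$, $R(x)=x^2/2$ and $B\le L$, and let the oracle have Gaussian noise.

First take $b=0$ and $f(x)=L\max\{-x,x/2\}$. The only stationary point of $F$ is $\min\{1,c_1\mu\}$, where $c_1>0$ is the $2/3$-quantile of $\mathcal N(0,1)$. The limiting error is $\frac L2\min\{1,c_1\mu\}$.

Next take $b(x)=-B\operatorname{sign}(x-1)$ and $f(x)=x\min\{L,B/(2\mu)\}$. Then $F'<0$ on a closed interval around $1$. By \eqref{three}, for some $K_2$ the process $(1-x_t)^2+K_2\sum_{i\ge t}\alpha(i)^2$ is a supermartingale until $x_t$ leaves that interval. For every $s\ge2$, the event $x_s=1$ has positive probability. If $s$ is large, the maximal inequality shows that the iterates then stay in the interval with positive probability. In that case they converge to $1$ by Theorem~\ref{gauss}, with limiting error $\min\{2L,B/\mu\}$.

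For every $\mu$, one of these two errors is at least $\frac{c_1}{2}\sqrt{LB}$.
\end{remark}

\section{Conclusion}
For Lipschitz convex minimization with an oracle of bias at most $B$, the smallest radius that can be guaranteed almost surely is $\frac{2n}{n+1}B$. Mirror descent attains it when its subgradients are taken from a certified bound on the optimality gap. In every fixed dimension, the minimax excess over this radius is $\Theta(t^{-2})$ for errors bounded by $B$. With noise of finite variance it lies between the orders $t^{-2/5}$ and $(\log t/t)^{2/5}$. We have not closed this logarithmic gap, nor determined the best dependence of the constants on $n$.

\begin{thebibliography}{99}
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NS} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol. 17, pp. 527--566, 2017.
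\bibitem{PMK} A. K. Paul, A. D. Mahindrakar, and R. K. Kalaimani, ``Robust analysis of almost sure convergence of zeroth-order mirror descent algorithm,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, ``Escaping the local minima via simulated annealing: Optimization of approximately convex functions,'' in \emph{Proc. COLT}, 2015.
\bibitem{RL} A. Risteski and Y. Li, ``Algorithms and matching lower bounds for approximately-convex optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 29, 2016.
\bibitem{PPTG} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v{c}, and A. Gasnikov, ``Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization,'' arXiv:2306.16371.
\bibitem{LDT} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, ``Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions,'' arXiv:2610.05517, 2026.
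\bibitem{ZS} Z. Zhou and J. C. Spall, ``Blind random search with noisy measurements: Almost sure convergence and convergence rates,'' arXiv:2610.33302, 2026.
\bibitem{TWW} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{Piy} S. A. Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 12, no. 4, pp. 57--67, 1972.
\bibitem{Munos} R. Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 24, 2011.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, pp. 52--78, 2010.
\bibitem{DGK} L. Danzer, B. Gr\"unbaum, and V. Klee, ``Helly's theorem and its relatives,'' in \emph{Convexity}, Proc. Sympos. Pure Math., vol. 7, 1963, pp. 101--180.
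\bibitem{BT} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol. 31, pp. 167--175, 2003.
\bibitem{DD} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol. 29, pp. 207--239, 2019.
\bibitem{ZH} S. Zhang and N. He, ``On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization,'' arXiv:1806.04781, 2018.
\end{thebibliography}
\end{document}
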